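# A Short Hardness Proof for the Shortest Connection Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shortest Connection Game two players take turns extending their paths in a directed graph until the paths meet, and each pays for its own edges. Darmann, Pferschy and Schauer proved that deciding whether the equilibrium costs stay within given bounds is PSPACE-complete on bipartite graphs with bounded edge costs. We give a short proof directly from Quantified 3-Sat. The graphs it produces are also acyclic, with costs 0 and 1. Thus one reduction yields their theorem and its version for simple paths, and raises their NP-hardness result for acyclic bipartite graphs to PSPACE-completeness. The same idea gives a short proof of strong NP-hardness on bipartite cactus graphs when players may revisit vertices.

*Keywords:* shortest path problem, game theory, computational complexity, acyclic graph, cactus graph

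## 1. Introduction

Shortest Connection Game, introduced in [2], is played on a directed graph $G=(V,E)$ with nonnegative edge costs. Player $A$ is placed on a vertex $s$ and player $B$ on a vertex $t$, and these vertices count as visited. In each *round*, first $A$ and then $B$ moves along an edge and pays its cost. Passing is not allowed. The game stops at the moment one player enters a vertex that the other has visited. Both players want to pay as little as possible.

Two rules always apply.

> **(R1)** A move is allowed only if the game can afterwards still be completed to a meeting.
>
> **(R2)** No edge is traversed twice.

A third rule, which confines the players to simple paths, is optional.

> **(R3)** No player visits a vertex twice.

Moves allowed by the rules are called *feasible*, and a sequence of feasible moves ending in a meeting is a *play*. As in [2], instances are assumed to have at least one play. The terms bipartite and cactus refer to the underlying undirected graph.

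### 1.1. Game Theoretic Setting

Backward induction in the finite tree of feasible moves gives a subgame perfect equilibrium, where an indifferent player chooses the option that is cheaper for the opponent. Following [2], we call the resulting play *spe-conn*. We write $c(A)$ and $c(B)$ for its costs.

Our reductions rest on two observations. A *sink* is a vertex without outgoing edges.

**Observation 1.** *A move into a sink that does not itself end the game is feasible if and only if the opponent can end the game with the next move.*

This is just (R1), since the player in the sink cannot move again. It means that having an additional edge can hurt a player.

**Example 1.** Take edges $(s,a)$, $(a,z)$, $(t,d)$ of cost 0 and $(t,z)$ of cost 1. After $A$ has moved to $a$, the move to $d$ is infeasible. The players meet in $z$, and $B$ pays. Now add an edge $(a,t)$ of cost 1. Then $B$ may move to $d$ for free, and $A$ has to pay for the new edge.

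Call a strategy *free* if its owner pays 0 whatever feasible moves the opponent makes.

**Observation 2.** *Suppose that every play has positive total cost. If a player has a free strategy, then in spe-conn this player pays 0 and the opponent pays a positive amount.*

Indeed, in an equilibrium the player cannot gain by switching to the free strategy. So we never have to carry out the backward induction, and our hardness proofs are valid under any tie-breaking rule.

The values $c(A)$ and $c(B)$ can be computed in polynomial space by the usual depth-first search (cf. [2]). Explore all move sequences obeying (R2), and (R3) if imposed, stopping at the first meeting. They have length at most $|E|$. A meeting returns its pair of costs. Any other node returns the pair that the mover prefers among those returned by its children, or "infeasible" if there is none. This enforces (R1), and only one branch of the tree is stored at a time.

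### 1.2. Related Literature and Our Contribution

The main hardness result of Darmann, Pferschy and Schauer is PSPACE-completeness on directed bipartite graphs with costs bounded by a constant [2, Theorem 2]. They modify the construction to handle (R3) [2, Theorem 3]. Separate reductions give strong NP-hardness on acyclic bipartite graphs [2, Theorem 4] and, without (R3), on cactus graphs [2, Theorem 6]. We know of no other proofs of these results.

In their PSPACE-hardness proof, each player's path records half of a truth assignment. Both players must then return to their own variable gadgets to test a clause. This calls for a preliminary theorem on formulas with exactly one universal literal per clause, and for a nested case analysis of the final moves.

In Section 2 the path of $B$ records the *whole* assignment, while $A$ dictates the universal variables by threatening to enter a sink. A clause is then tested by one move, as in Example 1. No special form of the formula is needed. Since neither player returns to its own gadgets, the graph is acyclic, and Theorems 2, 3 and 4 of [2] follow together. Section 3 applies the same observations to cactus graphs and is not needed for the main theorem.

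Several ingredients are borrowed. A chain of variable gadgets followed by the choice of a clause comes from the classical proofs for Geography [7, 6]. For versions of Geography with two tokens see [4, 3]; Fox and Geissler [3] use one chain of diamonds per player. Dead ends that force the opponent onto an expensive edge already occur in [2], as does the encoding of 3-Partition by cycles through a common vertex. The ordering problem in Section 3 is a case of scheduling with forbidden start times, which Billaut and Sourd [1] showed to be strongly NP-hard. We include the short argument that we need.

## 2. PSPACE-completeness for Directed Acyclic Bipartite Graphs

We study the decision problem of [2].

> **Shortest Connection Game**
>
> **Input:** A directed graph with nonnegative rational edge costs, starting vertices $s,t$, and bounds $C_A,C_B\ge 0$.
>
> **Question:** Does spe-conn satisfy $c(A)\le C_A$ and $c(B)\le C_B$?

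We reduce from the following PSPACE-complete problem [8].

> **Quantified 3-Sat**
>
> **Input:** A formula $F=Q_1x_1\cdots Q_nx_n:\ C_1\wedge\dots\wedge C_m$, where $Q_i\in\{\exists,\forall\}$ and each clause $C_j$ has at most three literals.
>
> **Question:** Is $F$ true?

Think of the variables as being set in order, each by the side of its quantifier. If $F$ is true, the existential side has a strategy that satisfies all clauses. If $F$ is false, the universal side has a strategy that falsifies some clause.

**Theorem 1.** *Shortest Connection Game is PSPACE-complete for directed acyclic bipartite graphs with edge costs in $\{0,1\}$, whether or not (R3) is imposed.*

**Proof.** Membership in PSPACE was shown in Section 1.1. Let $F$ be a formula as above, with $n,m\geq1$.

**Part 1: Construction of the Graph.** Take two vertices $u_\ell,w_\ell$ for every literal $\ell$ and a vertex $q_j$ for every clause $C_j$. Put $U_i=\{u_{x_i},u_{\bar x_i}\}$ and $W_i=\{w_{x_i},w_{\bar x_i}\}$. Each player has a *track* consisting of the following layers.

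| Layer | $0$ | $1$ | $2$ | $3$ | $\cdots$ | $2n-2$ | $2n-1$ | $2n$ | $2n+1$ |
|---|---|---|---|---|---|---|---|---|---|
| Track of $A$ | $s$ | $U_1$ | $a_1$ | $U_2$ | $\cdots$ | $a_{n-1}$ | $U_n$ | $q_1,\dots,q_m$ | $z$ |
| Track of $B$ | $t$ | $W_1$ | $b_1$ | $W_2$ | $\cdots$ | $b_{n-1}$ | $W_n$ | $b_n$ | $z$ |

The tracks share only the sink $z$. Within a track, every vertex has an edge to every vertex of the next layer. These edges cost 0, except for $(b_n,z)$, which costs 1. We add:

- for each literal $\ell$ of a universal variable, a sink $z_\ell$ with an edge $(u_\ell,z_\ell)$ of cost 0 and an edge $(w_{\bar\ell},z_\ell)$ of cost 1;
- a sink $d$ with an edge of cost 0 from each of the two vertices of $W_n$;
- for each clause $C_j$ and each literal $\ell\in C_j$, an edge $(q_j,w_\ell)$ of cost 1.

This graph has at most $8n+m+3$ vertices and is constructed in polynomial time. It is bipartite, because every edge has exactly one end in an odd layer. It is acyclic: a topological order lists layers $0,\dots,2n$ of the track of $A$, then those of the track of $B$, and then the sinks. Hence (R2) and (R3) hold automatically.

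**Part 2: The Reduction.** Using edges of cost 0, player $A$ can reach only its own track and the sinks $z_\ell$. Player $B$ can reach only $d$ and its own track without $z$. These sets are disjoint, so every play has positive total cost.

As long as both players have stayed on their tracks, they enter layer $r$ in round $r$. In this situation every move along a track is feasible, because both can go on to meet in $z$. We regard a literal $\ell$ as true if $B$ visits $w_\ell$.

*If $F$ is true, then $B$ has a free strategy.* Player $B$ follows its track up to $W_n$. For a universal variable, it answers $u_\ell$ by $w_\ell$. For an existential variable, it chooses the literal prescribed by a winning strategy of the existential side.

In the first $2n$ rounds, $A$ could leave its track only by an edge $(u_\ell,z_\ell)$. At that moment $B$ is in $w_\ell$, say in $W_i$. The successors of $w_\ell$ are among $b_i$, $z_{\bar\ell}$ and $d$, and $A$ has visited none of them. So the move is infeasible by Observation 1.

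Hence $A$ enters some $q_j$ in round $2n$. The clause $C_j$ contains a true literal $\ell$, so $A$ could end the game along $(q_j,w_\ell)$. By Observation 1, $B$ may therefore move to $d$. It does so and pays nothing.

*If $F$ is false, then $A$ has a free strategy.* Player $A$ follows its track. For an existential variable, it chooses either vertex. For a universal variable, it enters $u_\ell$, where $\ell$ is the literal prescribed by a winning strategy of the universal side, given the earlier choices of $B$. If $B$ answers with $w_{\bar\ell}$, then $A$ moves to $z_\ell$. This is feasible because $B$ can follow, and $A$ pays nothing. So assume that $B$ always answers with $w_\ell$.

Before round $2n$, player $B$ could leave its track only by entering a sink while $A$ is in some $a_i$. The successors of $a_i$ lie in $U_{i+1}$ and have not been visited by $B$. So the move is infeasible by Observation 1.

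After round $2n-1$, the choices of $B$ therefore falsify some clause $C_j$, and $A$ moves to $q_j$. The successors of $q_j$ are $z$ and the vertices $w_\ell$ with $\ell\in C_j$, and $B$ has visited none of them. Again $B$ cannot enter a sink, so it moves to $b_n$. Now $A$ moves to $z$ and pays nothing.

By Observation 2, we have $c(B)=0$ if and only if $F$ is true. Setting $C_B=0$ and $C_A=|E|$ completes the reduction. ∎

**Remark.** Edges of cost zero are not essential. Give them cost $\varepsilon=1/(2n+2)$ instead, which does not affect feasibility. Each of the two strategies uses at most $2n+1$ edges and so guarantees a cost of at most $1-\varepsilon$. Every play still contains an edge of cost 1. Hence $F$ is true if and only if $c(B)\le1-\varepsilon$.

## 3. Shortest Connection Game on Cactus Graphs

In a *cactus graph* no edge lies on two different simple cycles. For this class we use the following problem, which is NP-complete even when the numbers are written in unary [5, Problem SP15].

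> **3-Partition**
>
> **Input:** Positive integers $K,p_1,\dots,p_{3n}$ with $K/4<p_i<K/2$ and $\sum_i p_i=nK$.
>
> **Question:** Can the $p_i$ be divided into $n$ triples, each of sum $K$?

**Theorem 2.** *Without (R3), Shortest Connection Game is strongly NP-hard for directed bipartite cactus graphs with edge costs in $\{0,1\}$.*

**Proof.** After scaling, we may assume that $K$ and all $p_i$ are multiples of 4. Let $N=nK$ and
$$R=\{r\in\mathbb Z:\ 0<|r-jK|\le K/4\ \text{ for some } j\in\{1,\dots,n-1\}\}.$$
Then $R\subseteq\{1,\dots,N-2\}$. Call an ordering of the $p_i$ *good* if none of its partial sums lies in $R$.

A good ordering exists if and only if the instance is a "yes"-instance. Given a solution, list the numbers triple by triple. Each partial sum is then a multiple of $K$ or has distance more than $K/4$ from all multiples of $K$. Conversely, take a good ordering and let $1\le j<n$. Since all $p_i<K/2$, some partial sum lies in $[jK-K/4,\,jK+K/4]$, and it must equal $jK$. Thus the ordering splits into $n$ blocks of sum $K$. The bounds on the $p_i$ make each block a triple.

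**Part 1: Construction of the Graph.** Take directed cycles $D_1,\dots,D_{3n}$ of lengths $p_1,\dots,p_{3n}$, and a directed cycle
$$D_0=(s,b_0,b_1,\dots,b_{N-2},s),\qquad b_0=t,$$
of length $N$. All cycles pass through $s$ and are otherwise disjoint. For each $r\in R$, add a sink $d_r$ and the edge $(b_{r-1},d_r)$. The edges $(s,t)$ and $(b_{N-2},s)$ cost 1, and all others cost 0. The result is a cactus graph of size $O(N)$. Its cycles are even, so it is bipartite.

**Part 2: The Reduction.** The game ends exactly when $A$ uses $(s,t)$ or $B$ uses $(b_{N-2},s)$. Hence every play has total cost 1.

Until then, $A$ traverses the cycles $D_1,\dots,D_{3n}$ in some order, each at most once by (R2). These cycles provide $N$ moves, while $B$ reaches $s$ in round $N-1$ if it follows $D_0$. Thus all such moves are feasible as long as $B$ has not entered a sink. Player $B$ can enter $d_r$ only in round $r$. By Observation 1, this is feasible exactly if $A$ is in $s$ after $r$ moves, that is, if $r$ is a partial sum of the ordering followed by $A$.

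If a good ordering exists, $A$ follows it. Then $B$ can never enter a sink and must end the game in round $N-1$. This strategy of $A$ is free.

If no good ordering exists, $B$ follows $D_0$ and enters a sink at the first feasible opportunity. Unless $A$ ends the game earlier, such an opportunity arises by round $N-2$, since every ordering has a partial sum in $R$. This strategy of $B$ is free.

By Observation 2, the bounds $C_A=0$ and $C_B=1$ are met if and only if the 3-Partition instance is a "yes"-instance. ∎

## 4. Conclusion

Both reductions use one consequence of (R1): a player who is able to end the game in one move can be forced to do so by an opponent who enters a sink. This suffices for PSPACE-completeness on acyclic bipartite graphs with costs 0 and 1, where the rules against repeating edges or vertices play no role. For cactus graphs without (R3) the argument gives only NP-hardness, and we do not know whether that case is PSPACE-complete.

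## References

[1] J.-C. Billaut, F. Sourd. Single machine scheduling with forbidden start times. *4OR* 7 (2009), 37–50.

[2] A. Darmann, U. Pferschy, J. Schauer. The shortest connection game. *Discrete Applied Mathematics* 231 (2017), 139–154. Theorem numbers and comparisons refer to the version arXiv:1511.07847.

[3] N. Fox, C. Geissler. On the computational complexities of various geography variants. *Discrete Applied Mathematics* 314 (2022), 105–128.

[4] A. S. Fraenkel, S. Simonson. Geography. *Theoretical Computer Science* 110 (1993), 197–214.

[5] M. R. Garey, D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[6] D. Lichtenstein, M. Sipser. GO is polynomial-space hard. *Journal of the ACM* 27 (1980), 393–401.

[7] T. J. Schaefer. On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16 (1978), 185–225.

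[8] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time: Preliminary report. In *Proceedings of the 5th ACM Symposium on Theory of Computing* (1973), 1–9.
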